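# Preferred Extensions from Local Rules: Tight Memory Bounds for Argumentation in an Action Language

Claude

*Autonomous unpublished manuscript*

**Abstract.** Munro et al. translate a dialogue into an action language in which each argument updates its status from that of its attackers, and prove that the outcome is a complete labelling. They leave the other semantics open, and regard the preferred semantics as too global for this approach. We settle the question for rules that are the same for all arguments and read only attackers, on dialogues of at most $n$ turns with one argument per turn. There is a terminating transformation whose outcomes are exactly the preferred labellings. It uses $\log_2 n+O(1)$ fluents per argument, which is optimal, and may take exponential time. With $O(\log n)$ fluents, priority rules can be dropped and updates can follow any fair schedule. In that setting even the complete semantics needs $\Omega(\log n)$ fluents, so maximality costs only a constant factor in memory. By contrast, the ideal semantics needs $\Theta(n^2)$ fluents, and no number of fluents gives the stable semantics.

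**Keywords:** Abstract Argumentation Framework · Action Description Language · Preferred Semantics · Locality.

## 1 Introduction

An abstract argumentation framework (AAF) [10] records the conflicts between the arguments of a dialogue. It usually has several extensions, and does not say which of them the dialogue has produced. Munro et al. [16] let the order of enunciation decide. They transform a dialogue into an action description language (ADL), where stating an argument is an action and changes of status are events that propagate along attacks. This process terminates in a complete labelling.

A complete labelling may leave undecided a conflict that could be resolved. The preferred and stable semantics are meant to prevent this, and their study is left open in [16]. The obstacle identified there for the preferred semantics is that maximality is a global property, with no known local characterisation. For the stable semantics it is termination when no extension exists.

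In this paper we determine which of the usual semantics such rules can realise, and with how much memory. We consider *local* transformations: all arguments follow the same rules, an argument reads only its own fluents and those of its attackers, and one argument is enunciated per turn. As in [16], some rules may have priority over others. Priorities act across the whole graph, so we also study *asynchronous* transformations, which have no priorities and must work under every fair schedule.

Our first contribution is a terminating transformation that always returns a preferred labelling, and returns each of them for some order of enunciation. The second, which is the main one, is an asynchronous transformation with the same properties, whose outcome does not depend on the schedule. Both use logarithmic memory, although a local characterisation of the preferred semantics would need almost quadratic memory. Finally, we prove matching lower bounds and treat the other semantics, as summarised in Table 1.

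| Semantics | Local, priorities allowed | Asynchronous |
|---|---|---|
| complete, grounded | at most $3$ | $\Theta(\log n)$ |
| preferred | $\log_2 n+O(1)$ | $\Theta(\log n)$ |
| ideal | $\Theta(n^2)$ | $\Theta(n^2)$ |
| stable, semi-stable | impossible | impossible |

**Table 1.** Least number of fluents per argument in a terminating and correct transformation for dialogues of at most $n$ turns. The constant bound for the complete semantics is due to [16].

## 2 Related work

**Argumentation in an ADL.** Acyclic frameworks are treated in [15] and the complete semantics in [16], using the ADL of Sarmiento et al. [17]. The completeness proof of [16] enunciates whole sets of arguments simultaneously. Our completeness results use dialogues that state the arguments one by one, once each.

**Locality of semantics.** We use the ideas of directionality [5], evaluation by strongly connected components [6], and recomputation of only the part affected by a change [13]. These methods still solve each part centrally, as do labelling algorithms for the preferred semantics [14]. That semantics is not decomposable along arbitrary partitions [3].

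**Distributed argumentation.** The closest work is that of Baroni, Giacomin and Guida [4,7], where asynchronous processes compute defeat statuses from local information. They require recovery from arbitrary states, and show that no general algorithm achieves this in their model. We consider only states produced by a dialogue, and use its order to select one extension.

**Distributed computing.** Our symmetry argument follows Angluin [2]. Passing a token through a directed network is a classical technique, see [1]. Here the network is not strongly connected and changes at every turn. The proof of Theorem 4 adapts the lower bound of Göös and Suomela [12] for certifying non-3-colourability.

## 3 Preliminaries

### 3.1 Abstract Argumentation Framework (AAF)

An AAF is a finite directed graph $F=(A,\mathcal R)$ of arguments and attacks. A set of arguments is *admissible* if it contains no attack and attacks every attacker of its members. The labelling of such a set labels its members IN, the arguments it attacks OUT, and the others UNDEC.

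A labelling is *complete* if an argument is IN exactly when all its attackers are OUT, and OUT exactly when some attacker is IN. The *grounded* labelling is the least complete one. It is obtained by applying these two rules from the all-UNDEC labelling. A *preferred* extension is a maximal admissible set. A *stable* extension is an admissible set that attacks all other arguments. The *semi-stable* extensions coincide with the stable ones whenever the latter exist [8]. The *ideal* extension is the largest admissible set contained in every preferred extension [11].

A *component* is a strongly connected component of $F$. We write $D(x)$ for the set of arguments reachable from $x$, including $x$. A set $U$ is *unattacked* if no attack enters it from outside, and $F|U$ denotes the induced framework. A semantics assigning one labelling $\Sigma(F)$ to each $F$ is *directional* if $\Sigma(F)$ and $\Sigma(F|U)$ agree on every unattacked $U$. The grounded and ideal semantics are directional [5].

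*Example 1.* As in [16], let $a$ and $b$ attack each other, let both attack $c$, and let $c$ attack $d$. The preferred extensions are $\{a,d\}$ and $\{b,d\}$. The all-UNDEC labelling is complete but not preferred.

### 3.2 Action Description Language (ADL)

Fix $n\ge3$. A *dialogue* is a sequence of at most $n$ arguments of an AAF, possibly with repetitions. An argument is *present* once it has been enunciated, and $F_t$ is the framework induced by the arguments present at turn $t$. The *rank* $r_x$ of $x$ is the turn of its latest enunciation.

**Definition 1 (local transformation).** A *local transformation with $b$ fluents* consists of the following.

1. Each argument $x$ has $b$ Boolean fluents, initially false, which form its *local state*. They include $i_x$ and $o_x$. The label of $x$ is IN if only $i_x$ holds, OUT if only $o_x$ holds, and UNDEC if neither holds.
2. Enunciating $x$ at turn $t$ makes it present and applies a map $\iota_t$ to its local state.
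3. Each *rule* gives one exogenous event at each present argument $x$. Its trigger depends on the local state of $x$ and on the multiset of local states of the present attackers of $x$. Its effect assigns values to some fluents of $x$.
4. A strict partial order $\succ$ on the rules gives their priorities.

These data may depend on $n$, but not on the dialogue, the attacks or the names of the arguments.

The fluents of [16] that record presence and attacks are not counted. Execution follows [16, Definition 4]. At each step, the triggered events whose rules are $\succ$-maximal among the triggered rules occur together, and their effects must be consistent. A state is *quiescent* if no event is triggered. Only then is the next argument enunciated. The first transformation of [16] has this form with $b=2$, once its events are grouped by target and its priority $R_1$ is written into the triggers.

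**Definition 2 (termination, correctness, completeness).** A transformation is *terminating* if every turn $t$ of every dialogue reaches a quiescent state. The labelling of that state is the *outcome*. It is *correct* for a semantics $\Sigma$ if the outcome is a $\Sigma$-labelling of $F_t$ whenever $F_t$ has one. It is *complete* for $\Sigma$ if every $\Sigma$-labelling of every AAF with at most $n$ arguments is the final outcome of a dialogue that enunciates each argument exactly once.

This is the second notion of completeness of [16], restricted to strict orders.

Without priorities, the rules amount to a function giving the next local state of an argument. The argument is *enabled* if this differs from its current state, and it *moves* by adopting it. A *schedule* moves a nonempty set of enabled arguments at each step. It is *fair* if no argument stays enabled forever without moving.

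**Definition 3 (asynchronous transformation).** An *asynchronous transformation* is a local transformation without priorities, for which the properties of Definition 2 are required under every fair schedule.

The ADL execution, in which all enabled arguments move, is one such schedule.

## 4 From preferred semantics to ADL

We first explain how ranks select an extension, and then give two transformations. All proofs are in the appendix.

### 4.1 Selecting an Extension

**Lemma 1.** Let $U\subseteq U'$ be unattacked sets of $F$, and let $E_0$ be a preferred extension of $F|U$. Call $S\subseteq U'\setminus U$ *feasible* if $E_0\cup S$ is admissible.

(i) $S$ is feasible iff $E_0\cup S$ attacks no member of $S$ and attacks every attacker of a member of $S$. In particular, $\emptyset$ is feasible.

(ii) If $S$ is a maximal feasible set, then $E_0\cup S$ is preferred in $F|U'$.

(iii) If $E$ is preferred in $F$, then $E\cap U$ is preferred in $F|U$.

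The *weight* of a set $S$ is $\sum_{x\in S}2^{r_x}$. An argument thus outweighs all earlier ones together. The subsets of a set can be listed by decreasing weight through *decrements*: remove the member of least rank, and add all arguments of smaller rank.

**Definition 4 (last-word extension).** Take the components in a topological order, attackers first. In each, select the heaviest subset that is feasible given the previous selections. The union $W$ of these subsets is the *last-word extension*.

By Lemma 1, $W$ is preferred and does not depend on the topological order.

*Example 1 (continued).* The dialogue $d,c,a,b$ gives $W=\{b,d\}$, and $d,c,b,a$ gives $W=\{a,d\}$. In both cases the first transformation of [16] leaves every argument undecided.

### 4.2 A Transformation with Priorities

**The fluents.** In the transformation $T_{\mathrm{pri}}$, an argument stores its rank in $\lceil\log_2n\rceil$ fluents. Besides $i_x$ and $o_x$ it has three more: $w_x$ (awake), $s_x$ (selected) and $h_x$ (hit). Enunciating $x$ writes its rank and has the effect $w_x\wedge s_x\wedge\neg i_x\wedge\neg o_x$. We abbreviate
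$$In(y)\equiv i_y\vee(w_y\wedge s_y),\qquad Out(y)\equiv o_y\vee(w_y\wedge h_y).$$

**The events.** Below, $y$ ranges over the present attackers of $x$, and $k$ over $1,\dots,n$. The rule *close* stands for one rule per value of $(s_x,h_x)$.

| Rule | Trigger | Effect |
|---|---|---|
| *wake* | $\neg w_x\wedge\exists y\,w_y$ | $w_x\wedge s_x\wedge\neg i_x\wedge\neg o_x$ |
| *mark* | $w_x\wedge\neg h_x\wedge\exists y\,In(y)$ | $h_x$ |
| *unmark* | $w_x\wedge h_x\wedge\neg\exists y\,In(y)$ | $\neg h_x$ |
| *object* | $w_x\wedge s_x\wedge(h_x\vee\exists y\,\neg Out(y))$ | no change |
| $drop_k$ | $w_x\wedge s_x\wedge r_x=k$ | $\neg s_x$ |
| $add_k$ | $w_x\wedge\neg s_x\wedge r_x=k$ | $s_x$ |
| *close* | $w_x$ | $\neg w_x$, and $(i_x,o_x):=(s_x,h_x)$ |

**Priority rules.** The rule *wake* is above all others, and *mark* and *unmark* are above all the remaining ones. In addition,
$$object\succ close,\qquad drop_k\succ drop_l\ \text{ and }\ drop_k\succ add_l\quad(k<l).$$
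The first condition lets a single objection prevent every argument from closing. The other two make the selected set perform a decrement.

### 4.3 Removing the Priorities

Without priorities, an objection can only travel along attacks. Moreover, an argument cannot see which of its attackers share its component, or whether an attacker has finished updating. The transformation $T_{\mathrm{asy}}$ therefore has two layers. A *census* identifies and numbers the component of the argument just enunciated. Within each component, *messages* then organise the search, and restart it when the labels upstream change.

**The fluents.** Besides $r_y,s_y,h_y,i_y,o_y$, an argument $y$ stores:

- a *call* $(e_y,j_y,v_y)$, read as "the $j_y$-th call of turn $e_y$ names the argument of rank $v_y$";
- a bit $ack_y$, and a request $req_y$ that is a rank or $0$;
- a *tag* $(c_y,m_y)$, intended to give the identifier and size of its component, and a *position* $k_y$;
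- one *message*, and a *snapshot* $z_y$, which is a label.

To *take a tag* is to write it and to reset the message to the start message numbered $0$. When $x$ is enunciated at turn $t$, it gets rank $t$, call $(t,1,t)$, $ack_x=1$, $req_x=0$ and position $1$, and it takes the tag $(t,1)$.

A move of $y$ executes the first applicable rule among C1, C2, C3, M1, M2, M3.

**The census.**

- **C1.** Some attacker has a lexicographically larger pair $(e,j)$ than $y$. Then $y$ copies the call $(e,j,v)$ with the largest pair. If $v=r_y$, it sets $ack_y=1$ and $k_y=j$; otherwise it sets $ack_y=0$. If $v=r_y$ or $c_y=e$, it takes the tag $(e,j)$ and sets $req_y=0$; otherwise it sets $req_y=r_y$.
- **C2.** Some attacker with the same pair $(e,j)$ has a larger $ack$ or $req$. Then $y$ sets each of these to its maximum over itself and the attackers with that pair.
- **C3.** We have $r_y=e_y$, $ack_y=1$ and $req_y\ne0$. With $j=j_y+1$, the argument issues the call $(e_y,j,req_y)$ by storing it, takes the tag $(e_y,j)$, and resets $ack_y$ and $req_y$ to $0$.

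**The messages.** An attacker of $y$ is *internal* if it has the same tag as $y$, and *external* otherwise. The *input* of $y$ is IN if some external attacker is IN, OUT if all external attackers are OUT, and UNDEC otherwise.

A message has a number modulo $2n+1$. It is *newer* than another if its number is ahead by one of $1,\dots,n$. It is either *idle* or addressed to a position. Start messages are addressed to position $1$ and differ only in their numbers.

- **M1.** Some internal attacker holds a newer message. Then $y$ copies one that is furthest ahead.
- **M2.** The message of $y$ is addressed to $k_y$. Then $y$ processes it and replaces it by the next message, numbered one higher.
- **M3.** The message of $y$ is idle, and $z_y$ differs from the input of $y$. Then $y$ replaces it by a start message, numbered one higher.

**The search.** A *lap* is a sequence of messages addressed to the positions $1,\dots,m_y$ in turn. A message carries the kind of the current lap, one bit and one rank. A start message begins a *run*. In its first lap, each $y$ copies its input to $z_y$ and makes $s_y$ true. Three laps are then repeated.

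1. Each $y$ makes $h_y$ true iff $z_y=\mathrm{IN}$ or some internal attacker is selected.
2. The message collects the least rank $\mu$ of a selected argument, and whether anyone objects. An argument $y$ *objects* if it is selected and either $z_y\ne\mathrm{OUT}$, or it is hit, or some internal attacker is not hit.
3. If there was an objection, the argument of rank $\mu$ is deselected and those of smaller rank are selected. Otherwise each $y$ *publishes* $(i_y,o_y):=(s_y,h_y)$, and the run ends with an idle message.

Each argument stores a constant number of integers that are $O(n)$, so $T_{\mathrm{asy}}$ has $O(\log n)$ fluents.

## 5 Formal properties

We first establish the properties of the two transformations, then their optimality, and finally turn to the other semantics. The following observation holds for every local transformation.

**Lemma 2.** During a turn in which $x$ is enunciated, no event is triggered outside $D(x)$.

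**Theorem 1 (Preferred semantics).** The transformation $T_{\mathrm{pri}}$ has $\lceil\log_2n\rceil+5$ fluents. It is terminating, correct and complete for the preferred semantics.

**Theorem 2 (Preferred semantics without priorities).** The asynchronous transformation $T_{\mathrm{asy}}$ has $O(\log n)$ fluents. It is terminating, correct and complete for the preferred semantics. Under every fair schedule, the outcome of each turn is the labelling of the last-word extension. If the members of a preferred extension $E$ have higher ranks than all other arguments, this extension is $E$.

Theorem 2 gives a simple debating strategy: to obtain a preferred extension, state or repeat its members last, in any order.

Both transformations take exponential time in the worst case. Unless P = NP, no terminating and correct transformation for the preferred semantics can be simulated in polynomial time, because the existence of a nonempty admissible set is NP-complete [9].

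**Optimality.** The fluents spent on ranks cannot be saved.

**Theorem 3 (Lower bounds).**

(i) A terminating local transformation that is correct for the preferred semantics has at least $\log_2(n-1)$ fluents.

(ii) A terminating asynchronous transformation that is correct for the complete semantics has at least $\frac14\log_2n-1$ fluents.

Part (ii) applies to every semantics whose labellings always exist and are complete. The constant memory of [16] therefore depends on the way its updates are synchronised.

**Local characterisations.** Correctness is proved in [16] by showing that a complete labelling can be recognised from the absence of triggered events. Our proofs use the history of the state instead. The next result shows why.

**Theorem 4 (No small local characterisation).** Consider a terminating local transformation that is correct for the preferred semantics and stores the ranks in its fluents. Suppose that every quiescent state with distinct ranks on at most $n$ arguments, whether or not a dialogue reaches it, carries a preferred labelling. Then it has $\Omega(n^2/\log n)$ fluents.

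**Other semantics.** We begin with those that have a unique labelling.

**Theorem 5 (Grounded semantics).** The grounded semantics has a terminating and correct local transformation with $3$ fluents, and an asynchronous one with $O(\log n)$ fluents.

**Theorem 6 (Directionality and the ideal semantics).** Let $\Sigma$ assign one labelling to each AAF, invariantly under isomorphism.

(i) $\Sigma$ has a terminating and correct local transformation for every $n$ iff it is directional. It then has an asynchronous one with $O(n^2)$ fluents.

(ii) For the ideal semantics, $\Omega(n^2)$ fluents are necessary, even with priorities. The same bound holds for every terminating local transformation in which the final local state of each argument determines whether it belongs to some preferred extension.

The first notion of completeness in [16] asks a single dialogue to yield all extensions. By (ii), merely recording at each argument whether some extension contains it costs exponentially more memory than the second notion.

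For the stable semantics, the obstacle is the direction in which information flows. Termination can be handled.

**Theorem 7 (Stable semantics).**

(i) No terminating local transformation is correct for the stable or the semi-stable semantics, even on dialogues in which every $F_t$ has a stable extension.

(ii) Suppose that an enunciation may also apply a fixed map to the local state of every other present argument. Then $\lceil\log_2n\rceil+5$ fluents suffice for a terminating, correct and complete transformation for the stable semantics. Its outcome is all-UNDEC exactly when no stable extension exists. At least $\log_2(n-1)$ fluents are necessary.

## 6 Conclusion

The approach of [16] extends to the preferred semantics once each argument remembers when it was enunciated. With logarithmic memory, it needs neither priorities nor synchronous updates. The bounds of Table 1 also separate the usual semantics into four levels: constant, logarithmic, quadratic and unattainable.

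Two questions remain open. We do not know whether a constant number of fluents suffices for the complete semantics when updates are synchronous but have no priorities. Also, our traces contain rejected candidate sets, and it remains to be seen how useful causal explanations can be extracted from them.

## Appendix

**Proof of Lemma 1.** A subset of an unattacked set $U$ is admissible in $F|U$ iff it is admissible in $F$. The intersection of an admissible set with $U$ is admissible.

(i) The set $E_0$ is admissible and $S$ attacks nothing in $U$. So only the stated conditions remain to be checked.

(ii) Let $E$ be admissible with $E_0\cup S\subseteq E\subseteq U'$. Then $E\cap U=E_0$ by maximality of $E_0$. Hence $E\setminus U$ is feasible, and equals $S$.

(iii) Let $E'$ be admissible with $E\cap U\subseteq E'\subseteq U$. A member of $E$ attacking $E'$ would lie in $U$, hence in $E'$, which is impossible. If $E'$ attacked $E$, then $E$ would attack $E'$ in defence. So $E\cup E'$ is admissible, and $E'\subseteq E$. ∎

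**Proof of Lemma 2.** The present arguments outside $D(x)$ form an unattacked set. They have the same attackers and local states as in the preceding quiescent state. So none of their events is triggered, and by induction this remains true at every step. ∎

**Proof of Theorem 1.** *Termination and correctness.* Suppose that before a turn nobody is awake and the labelling is preferred. Let $x$ be enunciated, let $D=D(x)$, and let $U$ be the set of the other present arguments. By Lemma 1(iii), the IN arguments of $U$ form a preferred extension $E_0$ of the framework induced on $U$. By Lemma 2, the labels on $U$ do not change.

First, *wake* fires until all of $D$ is awake and selected. Let $S$ be the set of selected arguments of $D$ at some later step. Then $In(y)$ holds iff $y\in E_0\cup S$. After at most one step of *mark* and *unmark*, $Out(y)$ holds iff $E_0\cup S$ attacks $y$. By Lemma 1(i), *object* is then triggered somewhere iff $S$ is not feasible.

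If $S$ is not feasible, then *close* is blocked and $S\neq\emptyset$. Let $\mu$ be the least rank in $S$. The *drop* and *add* events that occur are $drop_\mu$ and the triggered $add_k$ with $k<\mu$. So $S$ is decremented.

If $S$ is feasible, *close* occurs throughout $D$ and writes the labelling of $E_0\cup S$. Simultaneous *drop* and *add* events affect only the fluents $s_y$. Nobody is awake afterwards, so the state is quiescent.

The turn thus ends at the heaviest feasible subset of $D$. The outcome is preferred by Lemma 1(ii).

*Completeness.* Let $E$ be preferred. Enunciate the components in topological order, and within each component enunciate the members of $E$ last. Suppose that the components before $C$ carry the labelling of $E$. They keep it while $C$ is enunciated, and at the last of these turns $D=C$. By Lemma 1(iii), $E\cap C$ is a maximal feasible set. It consists of the arguments of highest rank in $C$, so any heavier subset of $C$ strictly contains it. It is therefore the heaviest feasible set, and it is selected. ∎

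**Proof of Theorem 2.** We argue by induction on the turn $t$, under any fair schedule. We also show that at the end of turn $t$ each component $C$ has a common tag $(c,|C|)$ with $c\le t$, that different components have different values of $c$, and that the positions in $C$ are $1,\dots,|C|$. Let $x$ be enunciated at turn $t$, and let $K$ be its component.

*Step 1: the census.* No census rule applied before this turn, and the message rules change nothing that the census reads. Hence the first census move of any $y\neq x$ copies a call of turn $t$. Only $x$ can issue such calls.

We claim that the calls name distinct members of $K$. The first names $x$. Suppose that call $j+1$ names $y$. The request $r_y$ was created when $y$ copied call $j$, and it travelled along attacks to $x$. So $y\in K$. An acknowledgement of a call originates only at the argument it names, which at that moment sets its identifier $c$ to $t$. Each call is acknowledged before the next is issued. Thus an argument named in one of the calls $1,\dots,j$ creates no request on copying call $j$, and $y$ is new.

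There is therefore a last call, with number $J\le|K|$. By fairness and the precedence of C1, all of $D(x)$ eventually holds it. Afterwards $ack$ and $req$ only increase, and their maxima over $K$ reach $x$. In particular, $ack_x$ becomes $1$. Since no further call is issued, $req_x$ stays $0$. So every member of $K$ has taken the tag $(t,J)$. Only named arguments get identifier $t$, so $J=|K|$ and the positions in $K$ are $1,\dots,|K|$.

The other components were already components of $F_{t-1}$, and they keep their tags and positions. After finitely many steps no census rule applies.

*Step 2: the messages.* Fix a component $C$ of $F_t$, with $m=|C|$, and the tag it has after the census. Consider the whole history of this tag, which may have begun in an earlier turn. Only members of $C$ hold it. Each takes it once, and keeps its rank and position while holding it. Messages held under other tags are never copied by its holders.

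Suppose first that message numbers are unbounded integers. The number held by an argument only increases. The successor of an addressed message is created once, by its addressee. The successor of an idle message is always the same start message, whoever creates it. So each number has a unique content, and the addressed messages are processed one after another, once each.

Let $N$ be the largest number created so far. Successive messages addressed to the same position have numbers at most $m+1$ apart, and the first has number less than $m$. Every addressed message with number below $N$ has been processed. Hence every holder of the tag has a number in $[N-m,N]$. Since $m\le n$, comparison modulo $2n+1$ gives the same answers as comparison of integers. By induction on the steps, the actual execution is the one just described.

By the end of the first lap, all of $C$ holds the tag. From then on, the internal attackers of a member are exactly its attackers in $C$. The fluents $z,s,h$ change only when a message is processed. Each run therefore executes the search of Section 4.3 sequentially, on the snapshots from its first lap. It has finitely many messages, because each objection causes a decrement and the empty selection raises none.

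*Step 3: termination.* Consider the components in topological order. Suppose that the census is over and that the components before $C$ no longer move. The inputs of $C$ are then constant. A run whose first lap begins after this point records these inputs, so M3 never applies to its final idle message. Thus only finitely many messages are created in $C$. Each remaining move in $C$ increases the unbounded message number of the mover, so $C$ eventually stops moving. Hence a quiescent state is reached.

*Step 4: the outcome.* In that state, all members of $C$ hold the newest message, by M1 and strong connectivity. This message is idle, by M2. Every snapshot equals the current input, by M3. So the labels of $C$ were published by a run on the current inputs.

Suppose that the earlier components carry the labelling of $W$, with IN set $E_0$. For a selected set $S\subseteq C$, an argument of $C$ is hit iff $E_0\cup S$ attacks it. An external attacker is attacked by $E_0\cup S$ iff it is OUT. By Lemma 1(i), nobody objects iff $S$ is feasible. The run therefore stops at the heaviest feasible set, which is $W\cap C$, and publishes the labels of $W$.

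Finally, let $E$ be a preferred extension whose members have the highest ranks. As in the proof of Theorem 1, $E\cap C$ is the heaviest feasible set in each component in turn. So $W=E$, which also gives completeness. ∎

**Proof of Theorem 3.** (i) Enunciate $n-1$ arguments, any two of which attack each other. If $2^b<n-1$, two of them, $u$ and $v$, end in the same local state. Now enunciate an unattacked argument $z$ that attacks all the earlier ones except $u$ and $v$. Exchanging $u$ and $v$ preserves the framework and the state, and every step preserves this symmetry. So $u$ and $v$ receive the same label. But the only preferred extensions are $\{z,u\}$ and $\{z,v\}$.

(ii) We make an odd cycle imitate a growing path. Put $q=2^b$ and suppose that $n\ge q(q^3+5)$. Then at least $q^3+5$ turns give a new argument the same local state $p$. We use only these turns, and fill the others with isolated arguments. Choose $J$ with $q^3+3\le3J\le q^3+5$.

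To *settle* an argument is to move it alone until it is no longer enabled. Let $f(u,u')$ be the state in which an argument settles from state $u$ when its only attacker stays in state $u'$, provided that it does settle. Let $u_0$ be the state in which an unattacked argument settles from $p$. Put
$$u_1=f(p,u_0),\qquad u_2=f(p,u_1),\qquad u_k=f(u_{k-3},u_{k-1})\quad(k\ge3).$$

Build a path in $J$ stages. At stage $j$, enunciate $x_j,y_j,z_j$ in this order, where $x_j$ attacks $y_j$, $y_j$ attacks $z_j$, and $z_j$ attacks $x_{j-1}$ if $j>1$. After each enunciation, settle the arguments in the direction of the attacks. Each does settle, since otherwise it would stay enabled forever under every continuation of the schedule, contradicting termination.

After stage $j$, the states along the path are $u_0,\dots,u_{3j-1}$. Indeed, the three new arguments settle in $u_0,u_1,u_2$. An older argument in state $u_{k-3}$ then sees its attacker in state $u_{k-1}$, and settles in $u_k$. The only complete labelling of a path alternates IN and OUT. So $u_0,\dots,u_{3J-1}$ are all defined, and none is labelled UNDEC.

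These states contain $3J-2>q^3$ consecutive triples, so two of the triples coincide. The sequence $(u_k)$ is therefore defined for all $k$, is eventually periodic, and has no term labelled UNDEC.

Now enunciate $x,y,z$ forming the cycle $x\to y\to z\to x$. After the first two enunciations, $x$ and $y$ are in states $u_0$ and $u_1$. After the third, settle $z,x,y,z,x,y,\dots$ in turn. This schedule is fair and produces the states $u_2,u_3,u_4,\dots$. It either runs forever or stops with no argument UNDEC. The only complete labelling of the cycle is all-UNDEC, a contradiction.

Hence $n<q(q^3+5)\le6q^4$, which gives the bound. ∎

**A gadget for Theorems 4 and 6.** Assume $n\ge16$, and let $m=2^\ell$ be the largest power of two with $m\le n/8$. The *literals* are arguments $t_{j,0},t_{j,1}$ for $1\le j\le2\ell$, where $t_{j,0}$ and $t_{j,1}$ attack each other. For $u,v\in\{0,1\}^\ell$, put
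$$L_{uv}=\{t_{j,u_j},\,t_{\ell+j,v_j}:1\le j\le\ell\}.$$
For a set $X$ of pairs $(u,v)$, the *block* $B(X)$ has $2m$ *selectors* $a_u,a'_v$ and two *guards* $\alpha,\alpha'$. Its attacks are as follows:

- $t_{j,1-u_j}$ attacks $a_u$ and $t_{\ell+j,1-v_j}$ attacks $a'_v$, for $1\le j\le\ell$;
- $a_u$ and $a'_v$ attack each other iff $(u,v)\notin X$;
- every $a_u$ attacks $\alpha$, and every $a'_v$ attacks $\alpha'$.

An admissible set that attacks both guards contains some $a_u$ and some $a'_v$. Then $(u,v)\in X$, and the set contains $L_{uv}$ in order to defend them. Conversely, if $(u,v)\in X$, then $L_{uv}\cup\{a_u,a'_v\}$ is admissible and attacks both guards.

**Proof of Theorem 4.** Let $F(X,Y)$ consist of the literals and two disjoint blocks $B(X)$ and $B(Y)$. In addition, let each of the four guards attack itself and every argument that is not a guard. There are $4m+4\ell+4\le n$ arguments.

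A nonempty admissible set contains no guard and must attack all four. As above, it contains $L_{uv}$ for a pair in $X$ and for a pair in $Y$, and these pairs must be equal. Conversely, for $(u,v)\in X\cap Y$, the set $L_{uv}$ together with the four corresponding selectors is admissible. So if $X\cap Y=\emptyset$, the all-UNDEC labelling is the only preferred one, and otherwise it is not preferred.

For each $X$, with complement $\overline X$, enunciate $F(X,\overline X)$ in one fixed order. This gives a quiescent all-UNDEC state $Q_X$. If $(4\ell+4)b<m^2$, there are $X\neq X'$ such that $Q_X$ and $Q_{X'}$ agree on all literals and guards. We may assume $X\not\subseteq X'$.

On $F(X,\overline{X'})$, give the selectors of the second block their states in $Q_{X'}$, and give all other arguments their states in $Q_X$. Each argument sees itself and its attackers exactly as in $Q_X$ or as in $Q_{X'}$. This state is thus quiescent and all-UNDEC, with distinct ranks. Its labelling is not preferred, since $X\cap\overline{X'}\neq\emptyset$. Hence $b\ge m^2/(4\ell+4)$. ∎

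**Proof of Theorem 5.** Use the fluents $i_x,o_x,w_x$. Keep the enunciation and the rule *wake* of $T_{\mathrm{pri}}$, restricted to these fluents. Below *wake*, put a rule that makes $w_x$ false when it is true. Below that, put two rules: an UNDEC argument becomes IN if all its attackers are OUT, and becomes OUT if some attacker is IN.

When $x$ is enunciated, all of $D(x)$ wakes and becomes UNDEC, and then stops being awake in a single step. By directionality, the other labels agree with the new grounded labelling. The last two rules assign only labels of that labelling, and stop when they have assigned them all.

For the asynchronous version, change only the run of $T_{\mathrm{asy}}$. The first lap takes the snapshots and makes $s_y$ and $h_y$ false. In later laps, $y$ becomes hit if $z_y=\mathrm{IN}$ or some internal attacker is selected. It becomes selected if $z_y=\mathrm{OUT}$ and all internal attackers are hit. After a lap without change, a final lap publishes the labels. Runs are finite, so the proof of Theorem 2 shows that each component ends with the labels of a run on its current inputs. By induction over the components, these are the grounded labels. ∎

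**Proof of Theorem 6.** (i) Suppose that the transformations exist. Given $F$ and an unattacked set $U$, enunciate $U$ first and then the other arguments. By Lemma 2, the labels $\Sigma(F|U)$ do not change afterwards. So they agree with $\Sigma(F)$.

Conversely, let $\Sigma$ be directional. Each argument keeps the turn of its first enunciation as a name, and stores a set of pairs of names. It adds to this set the attacks directed at itself and all pairs stored by its attackers. It labels itself as $\Sigma$ labels it in the stored graph. The sets only grow, so every schedule terminates. In a quiescent state, each argument stores exactly the framework induced by itself and its ancestors. This set of arguments is unattacked, so the label is correct.

(ii) Enunciate the literals and then $B(X)$, in a fixed order. By Lemma 2, the local states of the literals do not depend on $X$. Choose a pair $(u,v)$, and enunciate two more arguments $g,g'$ that attack each other. Let $g$ also be attacked by $\alpha$, by $\alpha'$ and by the literals outside $L_{uv}$. This takes $4\ell+2m+4\le n$ turns.

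An admissible set containing $g$ must contain $L_{uv}$ and attack both guards. By the properties of the gadget, $g$ belongs to some preferred extension iff $(u,v)\in X$. If it does, $g'$ is not in the ideal extension. If it does not, $g'$ can be added to every admissible set. Then $\{g'\}$ is admissible and contained in every preferred extension, so $g'$ is in the ideal extension.

Under either hypothesis of (ii), the final local states of $g$ and $g'$ thus determine whether $(u,v)\in X$. In the last two turns, events are triggered only at $g$ and $g'$, by Lemma 2. Their final states therefore depend only on $(u,v)$ and on the states of $\alpha$ and $\alpha'$. The latter were fixed before $(u,v)$ was chosen, so they determine $X$. There are $2^{m^2}$ sets $X$, and hence $2b\ge m^2$. ∎

**Proof of Theorem 7.** (i) Enunciate two arguments that attack each other. The outcome accepts one of them, say $u$, and rejects the other, $v$. Enunciate a third argument that attacks itself and is attacked by $v$. The only stable extension, and hence the only semi-stable one, is now $\{v\}$. By Lemma 2, $u$ remains accepted.

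(ii) Modify $T_{\mathrm{pri}}$ in three ways:

- an enunciation applies the effect of *wake* to every present argument;
- *object* is also triggered by $w_x\wedge\neg s_x\wedge\neg h_x$;
- a new rule *quit*, with trigger $w_x$ and effect $\neg w_x$, is placed below every $drop_k$.

Nobody objects iff the selected set is stable. While that set is nonempty, some $drop_k$ is triggered and *quit* is blocked. As in Theorem 1, the turn closes on the heaviest stable extension if one exists. Otherwise it reaches the empty set, which is not stable since some argument is present. Then *close* is blocked, *quit* occurs everywhere, and all labels are UNDEC.

If the members of a stable extension $E$ are enunciated last, any heavier set strictly contains $E$ and so is not stable. This gives completeness.

The proof of Theorem 3(i) gives the lower bound. The preferred extensions used there are exactly the stable ones, and applying the same map to $u$ and $v$ preserves their symmetry. ∎
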